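# THE PROJECTION COMPLEXITY OF A SYSTEM OF QUASI VARIATIONAL INEQUALITIES WITH A SMALL PARAMETER

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast the Noor–Huang system of quasi variational inequalities can be solved, in an infinite-dimensional Hilbert space, by deterministic methods that access the sets $K(p)$ through projections. Both operators are $r$-strongly monotone and $\mu$-Lipschitzian, both parameters equal $\rho\le r/(8\mu^2)$, and the projections are $\nu$-Lipschitzian in $p$ with $\nu\le r/(2\mu)$. A solution satisfying given bounds is assumed to exist. Put $s=\sqrt{2\rho r-\rho^2\mu^2}$. For $\nu<s$, the best exponent of linear convergence per round of projections is $(1+O(s))(s-\nu)$, whereas that of the Noor–Huang scheme is $O(s^2)$. For $\nu\ge s$, the worst-case error does not tend to zero, even on uniquely solvable problems. The best attainable accuracy is then of order $\sqrt\rho$ in general, and of order $\nu\sqrt\rho$ when the sets are translates of one set.

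*Mathematics subject classification:* 49J40, 47J25, 90C60.

*Key words and phrases:* system of quasi variational inequalities, projection methods, lower complexity bounds.

## 1. Introduction

Noor and Huang [10] introduced a system of two quasi variational inequalities with two different operators, extending the systems of [6, 13], and proved the convergence of a projection scheme for it. The parameters $\rho,\eta$ look like step sizes, but they belong to the problem and cannot be tuned. When they are small, the scheme needs on the order of $1/\rho$ projections per digit of accuracy. The convergence theorem of [10] then also requires the constant $\nu$, which measures the motion of the constraint set, to be $O(\rho)$.

For one operator these limitations are artificial. Saeidi [12] observed, for a fixed set, that the system then collapses to a single variational inequality. A single quasi variational inequality can be solved at a linear rate whenever $\nu<r/\mu$, by the work of Nesterov and Scrimali [9]; see also Wachsmuth [14].

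In this paper, we determine how far the limitations can be removed for two operators, in the setting of the abstract. The cost per digit can be reduced to order $\rho^{-1/2}$, and $\nu$ can be raised to $s\sim\sqrt{2\rho r}$. Our main result, Theorem 4.1, shows that no deterministic method goes further. Under the hypothesis of [10], the best error after $N$ rounds of projections, uniformly in small $\rho$, is only of order $1/N$. We know of no earlier lower bound for this system that covers all such methods.

The upper bounds use the Peaceman–Rachford iteration [7] in the state-dependent form of Adly and Le [1] and Ramazannejad [11]. The convergence theorem of [11] requires a condition number below $5/3$, while ours is of order $1/\rho$, so a different analysis is needed. For a fixed set, a square-root gain is also suggested by the accelerated methods of [3].

The lower bound uses the resisting oracle and zero-chain technique [2, 4, 8]. Its interlaced chains are related to those of Woodworth and Srebro [15]; for projections onto two subspaces see [16]. In those two works the pieces of the problem are accessed separately. Here both inequalities share one set-valued map, so both chains must be placed in a single thin convex set whose projection reveals only one link at a time.

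## 2. Basic Results

Let $H$ be a real Hilbert space, let $T_1,T_2:H\to H$, and let $K(p)\subset H$ be nonempty, closed and convex for each $p\in H$. Given $\rho,\eta>0$, the system SQVID of [10] asks for $x^*\in K(y^*)$ and $y^*\in K(x^*)$ such that

$$\langle \rho T_1y^*+x^*-y^*,\,x-x^*\rangle\ge0,\quad\forall x\in K(y^*),\tag{1}$$

$$\langle \eta T_2x^*+y^*-x^*,\,x-y^*\rangle\ge0,\quad\forall x\in K(x^*).\tag{2}$$

We call $\xi$ *normal* to a closed convex set $C$ at $x\in C$ if $\langle\xi,z-x\rangle\le0$ for all $z\in C$. Equivalently, $x=P_C(x+\xi)$. Thus (1) and (2) say that

$$\xi_1=y^*-x^*-\rho T_1y^*,\qquad \xi_2=x^*-y^*-\eta T_2x^*\tag{3}$$

are normal to $K(y^*)$ at $x^*$ and to $K(x^*)$ at $y^*$, respectively.

For constant $K$ this is the system of [6]. For $T_1=T_2=T$, a pair $(z,z)$ is a solution exactly when $-Tz$ is normal to $K(z)$ at $z$, whatever $\rho$ and $\eta$ are.

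**ASSUMPTION 2.1.** *There is $\nu\ge0$ such that*

$$\|P_{K(p)}z-P_{K(p')}z\|\le\nu\|p-p'\|,\quad\forall p,p',z\in H.$$

We call $K$ a *moving set* if $K(p)=m(p)+K_0$ with $m$ $\nu$-Lipschitzian. Assumption 2.1 then holds, because $P_{K(p)}z=z-(I-P_{K_0})(z-m(p))$ and $I-P_{K_0}$ is nonexpansive.

**REMARK 2.1.** In [10], $K$ and $T_i$ carry a second variable. The hypotheses, as used there, compare values with different second arguments and so force independence of that variable. A relaxed $(\gamma,r')$-cocoercive, $\mu$-Lipschitzian operator is strongly monotone with constant $r=r'-\gamma\mu^2$, which is positive in [10]. The convergence conditions of [10] amount to $q_i+\nu<1$, where $q_1,q_2$ are the resulting Lipschitz constants of $I-\rho T_1$ and $I-\eta T_2$.

The first inequality below is the estimate behind the existence theorem of [9].

**LEMMA 2.1.** *Let Assumption 2.1 hold. If $\xi$ is normal to $K(p)$ at $x$ and $\xi'$ is normal to $K(p')$ at $x'$, then*

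$$\langle x-x',\xi-\xi'\rangle\ge-\nu\|p-p'\|\,\|\xi-\xi'\|.\tag{4}$$

*Moreover, for all $p,p',z,z'\in H$,*

$$\|P_{K(p)}z-P_{K(p')}z'\|^2\le\|z-z'\|^2+\nu^2\|p-p'\|^2.\tag{5}$$

*Proof.* For $t>0$ put $x_t=P_{K(p')}(x+t\xi)$. Then $\|x_t-x\|\le\nu\|p-p'\|$, and $\xi_t=\xi+(x-x_t)/t$ is normal to $K(p')$ at $x_t$. Hence $\langle x_t-x',\xi_t-\xi'\rangle\ge0$, and so

$$\langle x-x',\xi_t-\xi'\rangle\ge-\nu\|p-p'\|\,\|\xi_t-\xi'\|.$$

Letting $t\to\infty$ gives (4). For (5), let $x,x'$ be the two projections and write $z=x+\xi$, $z'=x'+\xi'$. Expand $\|z-z'\|^2$, apply (4), and complete the square. □

**DEFINITION 2.1.** Let $H$ be separable and infinite-dimensional. Fix $0<r\le\mu$, $\rho=\eta\in(0,2r/\mu^2)$, $\nu\ge0$ and $R>0$. A system is *admissible* if $T_1,T_2$ are $r$-strongly monotone and $\mu$-Lipschitzian, Assumption 2.1 holds, and some solution satisfies

$$\|x^*\|,\ \|y^*\|\le R,\qquad \|T_1y^*\|,\ \|T_2x^*\|\le\mu R.$$

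**DEFINITION 2.2.** A *method with $N$ rounds* is a deterministic procedure that knows the above constants and knows $T_1,T_2$ completely. In each round it selects finitely many pairs $(p,z)$ and then receives the points $P_{K(p)}z$. Finally it outputs a point of $H\times H$, whose distance to the solution set is its error. We denote by $E_N$ the infimum, over all such methods, of the supremum of the error over admissible systems. The same quantity for admissible systems with moving sets is $E_N^{\rm mov}$.

For admissible systems we write

$$\kappa=\frac\mu r,\quad q=\sqrt{1-2\rho r+\rho^2\mu^2},\quad s=\sqrt{1-q^2},\quad \ell=\kappa R\sqrt{\rho r}.\tag{6}$$

The maps $I-\rho T_i$ are $q$-Lipschitzian. Our two-sided bounds concern the range

$$0<\rho\le\frac r{8\mu^2},\qquad 0\le\nu\le\frac1{2\kappa},\tag{7}$$

in which

$$\tfrac{15}8\rho r\le s^2\le2\rho r\le\frac1{4\kappa^2},\qquad \ell\le R/\sqrt8.\tag{8}$$

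## 3. Iterative Algorithms and Convergence

In this section, we prove the upper bounds. At first we allow $\rho\ne\eta$ and assume only that $I-\rho T_1$ and $I-\eta T_2$ are $q$-Lipschitzian for some $q<1$. Put

$$s=\sqrt{1-q^2},\qquad a=\frac q{1+s}=\sqrt{\frac{1-s}{1+s}},\qquad \varphi(\lambda)=\frac{e^{-2\lambda}-a^2}{e^{-2\lambda}+a^2}.$$

Note that $\varphi(0)=s$ and $\varphi'=\varphi^2-1$. For $X=(x,y)\in H\times H$ let

$$\mathcal K(X)=K(y)\times K(x),\qquad GX=(x-y+\rho T_1y,\ y-x+\eta T_2x).$$

The map $\mathcal K$ satisfies Assumption 2.1 with the same $\nu$, and $X$ solves SQVID exactly when $-GX$ is normal to $\mathcal K(X)$ at $X$. Since $I-G$ is $q$-Lipschitzian, corresponding differences satisfy

$$2\langle\Delta X,\Delta G\rangle\ge s^2\|\Delta X\|^2+\|\Delta G\|^2.\tag{9}$$

The resolvent $J=(I+G/s)^{-1}$ is well defined, because $JW$ is the fixed point of the contraction $Y\mapsto(sW+Y-GY)/(1+s)$. Computing it requires no projections.

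**ALGORITHM 3.1.** Given $X_0$, set $Z_0=X_0$ and compute

$$X_{n+1}=P_{\mathcal K(X_n)}Z_n,\qquad W_n=2X_{n+1}-Z_n,\qquad Z_{n+1}=2JW_n-W_n.$$

Each step is one round of two projections.

**THEOREM 3.1.** *Let $I-\rho T_1$ and $I-\eta T_2$ be $q$-Lipschitzian with $q<1$, and let Assumption 2.1 hold with $\nu<s$. Then SQVID has a unique solution $X^*$. If $\lambda>0$ and $\varphi(\lambda)\ge\nu e^\lambda$, then*

$$\|X_{n+1}-X^*\|\le e^{-\lambda n}\big(2\|X_0-X^*\|+\|GX^*\|/s\big).\tag{10}$$

*One may always take $\lambda=(s-\nu)/(1+s)$. If $\nu=0$ and $q>0$, one may take $e^{-\lambda}=a$.*

*Proof.* For $\lambda=(s-\nu)/(1+s)$ we have $\varphi(\lambda)e^{-\lambda}\ge(s-\lambda)(1-\lambda)\ge\nu$. For $e^{-\lambda}=a$ we have $\varphi(\lambda)=0$. So both choices are permitted.

By (9), with $\Sigma=\|\Delta Y\|^2+\|\Delta G/s\|^2$,

$$\|\Delta Y-\Delta G/s\|^2\le(1-s)\Sigma,\qquad\|\Delta Y+\Delta G/s\|^2\ge(1+s)\Sigma.$$

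Hence $2J-I$ is $a$-Lipschitzian; compare [5].

Put $\sigma=e^{-\lambda}$ and $b=\sigma^2-a^2$. The hypothesis reads $\nu(\sigma^2+a^2)\le\sigma b$. It gives $\nu\le\sigma$ and $\nu^2\le\nu\sigma\le b\le1$.

Apply one step to two pairs $(X,Z)$. Let their difference be $(p,z)$ before the step and $(u,z^+)$ after it, and put $\xi=z-u$. Then $\|z^+\|\le a\|u-\xi\|$, and (4) yields

$$\begin{aligned}
\sigma^2\|z\|^2-\|z^+\|^2&\ge b(\|u\|^2+\|\xi\|^2)+2(\sigma^2+a^2)\langle u,\xi\rangle\\
&\ge b\big(\|u\|^2+\|\xi\|^2-2\sigma\|p\|\|\xi\|\big)\ \ge\ b\big(\|u\|^2-\sigma^2\|p\|^2\big).
\end{aligned}$$

Thus the step is a $\sigma$-contraction for the norm $(b\|X\|^2+\|Z\|^2)^{1/2}$ and has a unique fixed point. (If $b=0$, then $\nu=0$, the step depends on $Z$ alone, and the same conclusion holds.)

A pair is fixed exactly when $Z=X-GX/s$ and $X=P_{\mathcal K(X)}Z$. So fixed points correspond to solutions of SQVID. Let $V_n$ be the distance of $(X_n,Z_n)$ from the fixed point in the above norm. By (5) and $\nu^2\le b$, we have $\|X_{n+1}-X^*\|\le V_n\le\sigma^nV_0$, which gives (10). □

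**REMARK 3.1.** For admissible systems satisfying (7), the resolvent can be avoided. Write $G=S+B$, where $S(x,y)=(x-y,y-x)$. Then $JW_n$ is the fixed point of $Y\mapsto(sI+S)^{-1}(sW_n-BY)$, an explicit map with Lipschitz constant $\vartheta=\rho\mu/s<1$.

Replace $JW_n$ by $j$ iterations of this map, started at $X_{n+1}$. The exact update $\widehat Z$ changes by at most

$$2\vartheta^j\|X_{n+1}-JW_n\|=\vartheta^j\|Z_n-\widehat Z\|\le2\vartheta^jV_n.$$

So (10) holds with $e^{-\lambda}+2\vartheta^j$ in place of $e^{-\lambda}$. For $j=2$ the added term is at most $2\rho\mu^2/r$.

We now combine Algorithm 3.1 with a starting point obtained from the averaged operator.

**THEOREM 3.2.** *Under (7), for all integers $k,n\ge0$,*

$$E_{k+n+2}\le30\big(\ell+Re^{-k/(4\kappa)}\big)\exp\Big(-\frac{n(s-\nu)_+}{1+s}\Big).\tag{11}$$

*Moreover, $\lim_{N\to\infty}E_N^{\rm mov}\le3\nu\ell$. Two projections per round suffice for these bounds.*

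*Proof.* Let $X^*=(x^*,y^*)$ be as in Definition 2.1. Put $d=\|x^*-y^*\|$ and $\delta=\rho\mu R=\ell\sqrt{\rho r}$. Since $x^*=P_{K(y^*)}(y^*-\rho T_1y^*)$ and $y^*=P_{K(x^*)}y^*$, we have $d\le\delta+\nu d$. Hence

$$d\le2\delta\le0.71\ell,\qquad\|\xi_1\|,\|\xi_2\|\le3\delta.\tag{12}$$

Let $T=(T_1+T_2)/2$. Consider the auxiliary system with both operators equal to $T$ and both parameters equal to $r/\mu^2$. Its value of $s$ is $1/\kappa>\nu$. By Theorem 3.1 and symmetry, it has a unique solution, of the form $\bar X=(\bar z,\bar z)$. Thus $-T\bar z$ is normal to $K(\bar z)$ at $\bar z$.

Likewise, there is $\hat z$ such that $-T\hat z$ is normal to the fixed set $K(y^*)$ at $\hat z$. From (4),

$$\|\hat z-\bar z\|\le\nu\kappa\|y^*-\bar z\|\le\tfrac12\|y^*-\bar z\|.\tag{13}$$

We have $\langle\xi_1,\hat z-x^*\rangle\le0$. The point $P_{K(x^*)}\hat z$ is within $\nu d$ of $\hat z$, so

$$\langle\xi_2,\hat z-x^*\rangle\le(1+\nu)d\|\xi_2\|\le9\delta^2.$$

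Add these inequalities and use $\xi_1+\xi_2=-\rho(T_1y^*+T_2x^*)$. With $\zeta=\|x^*-\hat z\|$, we obtain

$$2\rho r\zeta^2\le2\rho\langle Tx^*,x^*-\hat z\rangle\le9\delta^2+\rho\mu d\zeta.$$

Therefore $\zeta^2\le4.5\ell^2+\ell\zeta/\sqrt8$, and $\zeta\le2.4\ell$. By (12) and (13), both $x^*$ and $y^*$ are within $2(d+\zeta)\le6.3\ell$ of $\bar z$. It follows that

$$\|X^*-\bar X\|\le9\ell,\qquad\|\bar z\|\le3.3R,\qquad\|T\bar z\|\le3.3\mu R.$$

Run $k+1$ steps of Algorithm 3.1 on the auxiliary system, starting at $0$. By (10), the result $X'$ satisfies

$$\|X'-\bar X\|\le15Re^{-k/(4\kappa)}.\tag{14}$$

If $\nu\ge s$, output $X'$. If $\nu<s$, run $n+1$ further steps on the original system, starting at $X'$. Since $\|GX^*\|/s\le3\sqrt2\,\delta/s\le4\ell$, estimate (10) gives (11).

Now let $K(p)=m(p)+K_0$. Let $Y(p)$ solve the system with operators $T_1,T_2$ and the constant set $K(p)$, and let $\bar Y(p)$ be the mean of its two components. The components of $G(x,y)$ add up to $\rho(T_1y+T_2x)$. For two values of $p$, inequality (9) and the monotonicity of normals to $K_0\times K_0$ give

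$$\tfrac{s^2}2\|\Delta Y\|^2\le\langle\Delta Y,\Delta G\rangle\le\langle(\Delta m,\Delta m),\Delta G\rangle\le\sqrt2\,\rho\mu\nu\|\Delta p\|\|\Delta Y\|.$$

So $Y$ is $\frac8{15}\sqrt2$-Lipschitzian, and $\bar Y$ is a contraction with a fixed point $\hat p$.

Put $p^*=(x^*+y^*)/2$. Applying (4) to $\mathcal K$ and using (9), we get $\|Y(p^*)-X^*\|\le\nu d/(\sqrt2s)\le1.1\nu\ell$. Since $\sqrt2\|\hat p-p^*\|\le\|Y(\hat p)-X^*\|$,

$$\|Y(\hat p)-X^*\|\le\tfrac8{15}\|Y(\hat p)-X^*\|+1.1\nu\ell.$$

Hence $\|Y(\hat p)-X^*\|\le3\nu\ell$.

These estimates bound $\hat p$ uniformly over the class, and also bound $Y(p)$ and $GY(p)$ uniformly for bounded $p$. Theorem 3.1 with $\nu=0$ therefore computes $Y(p)$ to any tolerance in a uniformly bounded number of rounds. Inexact iteration of $\bar Y$ from $0$ then does the same for $Y(\hat p)$. □

## 4. Lower Bounds and Optimality

We now prove our main result.

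**THEOREM 4.1.** *In the setting of Definitions 2.1 and 2.2, let $\rho r\le1/8$ and $0\le\nu\le1$. Then for every $N\ge0$,*

$$E_N\ge\frac\ell{12}\exp\Big(-\frac{N(s-\nu)_+}{1-s-s^2}\Big),\tag{15}$$

$$E_N^{\rm mov}\ge\frac{\max\{s,\nu\}\,\ell}{72}\exp\Big(-\frac{N(s-\nu)_+}{1-s-s^2}\Big).\tag{16}$$

*For $\nu=0$, we also have $E_N\ge\ell a^N/12$. These bounds remain true for the subclass with affine operators, compact sets $K(p)$ and a unique solution.*

*Proof.* We treat (15) as Case I and (16) as Case II. Note that $s\le1/2$ and $\ell\le\sqrt2R$.

*Step 1: parameters.* Fix $\nu_0\in[0,s)$ with $\nu_0\le\nu$. Choose $\lambda\in(0,\log(1/a)]$ with $\varphi(\lambda)=\nu_0e^{-\lambda}$, which is possible by continuity. Since $0\le\varphi\le s$ on $[0,\lambda]$, we have $\nu_0-s\lambda\le\varphi(\lambda)\le s-(1-s^2)\lambda$. Thus

$$\lambda\le\frac{s-\nu_0}{1-s-s^2}.\tag{17}$$

Put $\sigma=e^{-\lambda}\in[a,1)$ and $t=\nu_0\sigma<s$. Then

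$$(1+t)a^2=(1-t)\sigma^2.\tag{18}$$

Let $L=\ell/12$ in Case I and $L=\max\{s,\nu\}\ell/72$ in Case II. Put $h=\rho\mu R/4$. Then $R/8\ge h\ge s\ell/6\ge2sL$.

*Step 2: the operators and the solution.* Identify $H$ with complex $\ell^2$, with basis $e_0,e_1,\dots$ and inner product $\operatorname{Re}\sum x_j\bar y_j$. Let $\Pi_k$ be the orthogonal projection onto the complex span $H_k$ of $e_0,\dots,e_k$.

For $j\ge1$ put $\varepsilon_j=(-1)^{j+1}$, $g_j=L\sqrt{1-\sigma^2}\,\sigma^{j-1}$ and

$$(u_j,v_j)=(ag_j,\,g_j)\ \text{ for odd }j,\qquad(u_j,v_j)=(g_j,\,ag_j)\ \text{ for even }j.$$

Set $u_0=v_0=0$. Multiplication by $\varepsilon$ is coordinatewise. We have $\|u\|,\|v\|\le L$ and $g_1^2\le(1-a^2)L^2\le2sL^2$. From $q=a(1+s)$ and $qa=1-s$,

$$qv-u=s\varepsilon u,\quad qu-v=-s\varepsilon v,\quad v_{j+1}=\sigma u_j,\quad u_{j+1}=\sigma v_j\quad(j\ge1).\tag{19}$$

Let $\tau=r+i\sqrt{\mu^2-r^2}$ and write $1-\rho\tau=q\omega$. Then $|\omega|=1$ and $\chi:=\operatorname{Re}\omega\ge7/8$. Define

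$$T_1y=\tau(y+he_0)-\frac{3h}\rho e_0,\qquad T_2x=\bar\tau(x-he_0)+\frac{3h}\rho e_0,$$

$$x^*=he_0+\omega u,\qquad y^*=-he_0+v.$$

Both operators are $r$-strongly monotone and $\mu$-Lipschitzian. The bounds of Definition 2.1 hold, because $h^2+L^2\le R^2$ and $L^2+9R^2/16\le R^2$. By (19), the vectors (3) are

$$\xi_1=he_0+s\omega\varepsilon u,\qquad\xi_2=-he_0-s\varepsilon v.$$

*Step 3: the sets.* Let $c=t(u+v)$ in Case I and $c=0$ in Case II, so that $\|c\|\le2sL$. Put $\tilde u=u+t\varepsilon u$ and $\tilde v=v-t\varepsilon v$. Their entries are positive for $j\ge1$. For $k\ge0$ define

$$w^k=\begin{cases}he_0+\omega(\Pi_k\tilde u-\varepsilon c),&k\text{ even},\\-he_0+\Pi_k\tilde v+\varepsilon c,&k\text{ odd}.\end{cases}$$

The even and odd subsequences converge, to $w^+$ and $w^-$ respectively. Hence the closed convex hull $K_0$ of the $w^k$ is compact. We set $K(p)=K_0+D(p)$, with $D(p)$ as follows.

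In Case I, let

$$D(p)=\{d:\ d_0=0,\ |d_j|\le\varrho_j(p)\text{ for }j\ge1\},\qquad\varrho_j(p)=(c_j-\nu_0|p_{j+1}|)_+.$$

This set is compact. To check Assumption 2.1, write $P_{K(p)}z=w+d$ with $w\in K_0$ and $d\in D(p)$. The vector $\xi=z-w-d$ is normal to $K_0$ at $w$ and to $D(p)$ at $d$. So for $j\ge1$ we can write $d_j=\varrho_j(p)\zeta_j$, where $|\zeta_j|\le1$ and $\zeta_j=\xi_j/|\xi_j|$ whenever $\xi_j\ne0$.

Put $d_0'=0$ and $d'_j=\varrho_j(p')\zeta_j$. Then $\xi$ is normal to $K(p')$ at $w+d'$, that is, $\xi=(I-P_{K(p')})(z+d'-d)$. Since $I-P_{K(p')}$ is nonexpansive,

$$\|P_{K(p)}z-P_{K(p')}z\|=\|\xi-(I-P_{K(p')})z\|\le\|d'-d\|\le\nu_0\|p-p'\|.$$

In Case II, put $\Lambda=\max\{1,\nu/s\}$. Let $\pi(p)$ be the projection of $p-p_0e_0$ onto the ball with centre $0$ and radius $\min\{L,\Lambda|\operatorname{Re}p_0|\}$. Applying (5) to these balls, with parameter $p_0e_0$, shows that $\pi$ is $\Lambda$-Lipschitzian. Let $D(p)=\{m(p)\}$, where $m(p)_0=0$ and, for $j\ge1$,

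$$m(p)_j=\begin{cases}\bar\omega\,\nu_0\varepsilon_j\,\pi(p)_{j+1},&\operatorname{Re}p_0\ge0,\\-\omega\,\nu_0\varepsilon_j\,\pi(p)_{j+1},&\operatorname{Re}p_0\le0.\end{cases}$$

Both formulas vanish when $\operatorname{Re}p_0=0$. So $m$ is Lipschitzian with constant $\nu_0\Lambda\le\nu$, and $\|m(p)\|\le sL$. Since $\Lambda h/2\ge L$, the radius equals $L$ on the half-spaces $\pm\operatorname{Re}p_0\ge h/2$. On each of them $m$ is $\nu_0$-Lipschitzian.

*Step 4: $(x^*,y^*)$ is a solution.* Put $d^+=\omega\varepsilon(c-tu)$ and $d^-=-\varepsilon(c-tv)$. Then $x^*=w^++d^+$ and $y^*=w^-+d^-$.

By (19), in Case I we have $\varrho(y^*)=c-tu$ and $\varrho(x^*)=c-tv$. In Case II we have $m(y^*)=d^+$ and $m(x^*)=d^-$. In both cases $\xi_1$ is normal to $D(y^*)$ at $d^+$, and $\xi_2$ is normal to $D(x^*)$ at $d^-$. It remains to show that they are normal to $K_0$ at $w^+$ and $w^-$.

By (18), the terms $\varepsilon_ju_j\tilde u_j$ cancel in the pairs $(1,2),(3,4),\dots$, and the terms $\varepsilon_jv_j\tilde v_j$ cancel in the pairs $(2,3),(4,5),\dots$. Hence $\langle\xi_1,w^k-w^+\rangle=0$ for even $k$, and $\langle\xi_2,w^k-w^-\rangle=0$ for odd $k$. For odd $k$ and even $k$, respectively, the same cancellations give

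$$\langle\xi_1,w^k-w^+\rangle=-2h^2+s\chi\sum_{j=1}^k(\varepsilon_j-t)u_jv_j+s(1+\chi)\langle u,c\rangle,$$

$$\langle\xi_2,w^k-w^-\rangle=-2h^2-s\chi\sum_{j=1}^k(\varepsilon_j+t)u_jv_j+s(1-t)g_1^2+s(1+\chi)\langle v,c\rangle.$$

The products $u_jv_j=ag_j^2$ decrease, so $0\le\sum_{j=1}^k\varepsilon_ju_jv_j\le g_1^2$. Both expressions are therefore at most $-2h^2+6s^2L^2\le0$.

*Step 5: uniqueness.* In Case I this follows from Theorem 3.1, since $\nu_0<s$. In Case II, let $X=(x,y)$ be a solution and put

$$\Delta X=X-X^*,\quad\Delta G=GX-GX^*,\quad\Delta M=\big(m(y)-m(y^*),\,m(x)-m(x^*)\big).$$

Monotonicity of normals to $K_0\times K_0$ gives $\langle\Delta X-\Delta M,\Delta G\rangle\le0$. By (9),

$$s^2\|\Delta X\|^2+\|\Delta G\|^2\le2\|\Delta M\|\|\Delta G\|.\tag{20}$$

In particular, $\|\Delta G\|\le2\|\Delta M\|\le6sL\le h/2$.

The coordinates $x_0,y_0$ are real and lie in $[-h,h]$. The $e_0$-coordinates of the two components of $\Delta G$ have real parts

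$$-(h-x_0)-q\chi(h+y_0)\quad\text{and}\quad(h+y_0)+q\chi(h-x_0).$$

Hence $x_0\ge h/2$ and $y_0\le-h/2$, and so $\|\Delta M\|\le\nu_0\|\Delta X\|$. But (20) implies $s\|\Delta X\|\le\|\Delta M\|$. Thus $\Delta X=0$.

*Step 6: a projection reveals one coordinate.* We claim that

$$p,z\in H_k\quad\Longrightarrow\quad P_{K(p)}z\in H_{k+1}.\tag{21}$$

For $p\in H_k$, in both cases $D(p)$ is the product of a subset of $H_k$ and the discs $|d_j|\le c_j$, $j>k$. Let $x$ be the projection of $z$ onto

$$K'=\operatorname{conv}\{w^0,\dots,w^{k+1}\}+D(p),$$

and write $x=w+d$ accordingly. For $j>k$ we have $z_j=0$. Minimizing over $d_j$ shows that $x_j=0$ if $|w_j|\le c_j$, and that otherwise $x_j$ is a positive multiple of $w_j$. For $j\ge k+2$ we have $|w_j|\le c_j$, so $x\in H_{k+1}$.

Put $\omega_n=\omega$ for even $n$ and $\omega_n=1$ for odd $n$. The definition of the vertices gives

$$w_{k+1}=-\alpha\omega_k+\beta\omega_{k+1},\qquad0\le\alpha\le c_{k+1},\quad\beta\ge0.$$

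If $x_{k+1}\ne0$, then $\alpha^2+\beta(\beta-2\alpha\chi)=|w_{k+1}|^2>\alpha^2$. Hence $\beta>2\alpha\chi$, and

$$\operatorname{Re}(w_{k+1}\bar\omega_k)=\beta\chi-\alpha\ge(2\chi^2-1)\alpha\ge0.$$

So in every case $\operatorname{Re}(x_{k+1}\bar\omega_k)\ge0$.

Let $n\ge k+2$. If $n-k$ is odd, then $w^n-w^{k+1}$ is orthogonal to $H_{k+1}$, and hence to $z-x$. If $n-k$ is even, then $\Pi_{k+1}(w^n-w^k)$ is a positive multiple of $\omega_ke_{k+1}$, and so $\langle z-x,w^n-w^k\rangle\le0$. Thus $\langle z-x,\cdot\rangle$ has the same maximum over $K(p)$ as over $K'$. Therefore $x=P_{K(p)}z$, which proves (21).

*Step 7: arbitrary methods.* Let $f_0=e_0,f_1,f_2,\dots$ be orthonormal for the complex inner product, and let $U$ be the complex linear isometry with $Ue_j=f_j$. Put $K_U(p)=UK(U^*p)$. Then

$$P_{K_U(p)}z=UP_{K(U^*p)}U^*z,\qquad T_iU=UT_i.$$

So $(T_1,T_2,K_U)$ is admissible, has a moving set in Case II, and has the unique solution $(Ux^*,Uy^*)$. The operators do not depend on $U$.

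Given a method, we choose the $f_j$ while it runs. Before round $k+1$, the vectors $f_0,\dots,f_k$ are fixed. When the queries of that round are made, we require all $f_j$ with $j>k$ to be orthogonal to their complex span. We then choose $f_{k+1}$ subject to the finitely many requirements imposed so far.

For each query, $U^*p$ and $U^*z$ lie in $H_k$ and are already determined. By (21), the answer depends only on $f_0,\dots,f_{k+1}$, so later choices do not change it.

After round $N$, we choose the remaining $f_j$ orthogonal also to the complex span of the two components of the output. The squared error is then at least

$$\sum_{j>N}(u_j^2+v_j^2)\ge\sum_{j>N}g_j^2=L^2\sigma^{2N}.$$

Take $\nu_0=\nu$ if $\nu<s$, and let $\nu_0\uparrow s$ otherwise. By (17), this gives (15) and (16). For $\nu=0$ we have $\sigma=a$. □

**COROLLARY 4.1.** *Let (7) hold.*

*(i) If $\nu<s$, every limit point of $-N^{-1}\log E_N$ and of $-N^{-1}\log E_N^{\rm mov}$ lies between $\dfrac{s-\nu}{1+s}$ and $\dfrac{s-\nu}{1-s-s^2}$. If $\nu=0$, then $E_N^{1/N}\to\sqrt{(1-s)/(1+s)}$.*

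*(ii) If $\nu\ge s$, then*

$$\frac\ell{12}\le\lim_{N\to\infty}E_N\le30\ell,\qquad\frac{\nu\ell}{72}\le\lim_{N\to\infty}E_N^{\rm mov}\le3\nu\ell.$$

*(iii) For $N\ge4\kappa$, the supremum of $E_N$ over all $(\rho,\nu)$ satisfying (7) and the Noor–Huang condition $q+\nu<1$ lies between two positive absolute multiples of $\kappa R/N$.*

*Proof.* Parts (i) and (ii) follow from Theorems 3.1, 3.2 and 4.1 and from $E_N^{\rm mov}\le E_N$.

In (iii), we have $\nu<1-q\le s^2\le s/2$ and $\ell\le\kappa Rs$. Take $k=n=\lfloor N/2\rfloor-1\ge N/5$ in (11). Then

$$E_N\le30\big(\kappa Rs\,e^{-ns/3}+Re^{-n/(4\kappa)}\big)\le210\,\kappa R/n.$$

For the lower bound take $\nu=0$ and $\rho r=N^{-2}$. Then $\ell=\kappa R/N$ and $Ns\le\sqrt2$, and (15) applies. □

**REMARK 4.1.** Apply the scheme of [10] with $K=H=\mathbb R$, $T_1=T_2=rI$, $\rho=\eta<1/r$ and $x_0=y_0=1$. For every choice of its relaxation sequences, $x_n,y_n\ge(1-\rho r)^{2n}$. Its exponent per round is thus at most $(1+o(1))\rho r$ as $\rho\to0$. Under the same condition $q+\nu<1$, the optimal exponent is $(1+o(1))\sqrt{2\rho r}$.

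For $T_1=T_2$, the point $\bar X$ in (14) solves SQVID, so the cost is independent of $\rho$ throughout the range (7). For two different operators this fails, even with a constant set. In that case, accuracy $60\ell$ costs $O(\kappa\log(R/\ell))$ rounds, while accuracy $\ell/24$ costs at least $(\log2)/(4s)$ rounds.
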